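# Margin-free rates of convergence for the conditional multivariate extremes tail model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional extremes model is usually fitted on Laplace margins, where convergence to its limit can be very slow. We ask how much of this slowness belongs to the copula and how much to the margins. We show that the best rate attainable over all margins, norming functions and residual distributions is determined by the P–P plots between neighbouring conditional distributions, and under a second-order condition we find the optimal constant. For generic copulas with a smooth gauge function, a change of margin improves the rate at return period $n$ from $(\log n)^{-1/2}$ to $(\log n)^{-1}$, and no further. The Gaussian gauge is the only analytic gauge for which the error can be removed to all orders in both conditioning directions. The optimal rates for the inverted logistic, inverted Hüsler–Reiss and logistic copulas are $(\log n)^{-2}$, $(\log\log n)^{-2}$ and $n^{-1}$. The first of these requires a margin with a finite upper endpoint.

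## 1 Introduction

Assessing the risk from floods, storms or market crashes often requires the distribution of one variable when another is exceptionally large. The model of Heffernan and Tawn (2004) supplies it under both asymptotic dependence and asymptotic independence. In the version of Keef *et al.* (2013), $X$ and $Y$ have standard Laplace distributions, and one assumes that

$$
\Pr\left\{\frac{Y-a(x)}{b(x)}\le z\;\middle|\;X=x\right\}\to H(z),\qquad x\to\infty, \tag{1.1}
$$

for a non-degenerate $H$, usually with $a(x)=\alpha x$ and $b(x)=x^\beta$. Inference treats the limit as exact above a threshold, so the error in (1.1) becomes bias.

Lugrin *et al.* (2019, 2021) study this error for the Gaussian, inverted logistic and logistic copulas, and seek to reduce it by refining $a$, $b$ and $H$. To make their rates independent of the marginal choice, they express them through the return period $n=1/\Pr(X>x)$. This removes the effect of the margin of $X$, but not that of $Y$. Indeed their slowest example, the Gaussian copula, has no error at all on Gaussian margins.

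This raises a question. *What is the best rate of convergence that a copula allows, when the margin of $Y$ may be chosen freely?* We call it the intrinsic rate. We characterise it in general, and obtain the following values. Each nonzero entry is proved as both an upper and a lower bound.

| Copula | Laplace margin, best normings | Intrinsic rate |
|---|---|---|
| Gaussian | $(\log n)^{-1/2}$ | no error |
| Generic smooth gauge | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ |
| Inverted logistic | $(\log n)^{-1}$ | $(\log n)^{-2}$ |
| Inverted Hüsler–Reiss | $(\log\log n)^{-1/2}$ | $(\log\log n)^{-2}$ |
| Logistic | $n^{-1}$ | $n^{-1}$ |

The lower bounds allow every continuous increasing transformation of $Y$, arbitrary norming functions and any limit distribution. Freedom in the limit matters: the gain for the inverted logistic copula is impossible if its usual Weibull limit is retained.

Section 2 reviews related work and Section 3 gives the general results. Section 4 derives the table and the characterisation of the Gaussian gauge. Section 5 considers the implications for modelling. Proofs are in the Appendix.

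## 2 Existing analyses of the choice of scale

For univariate maxima, penultimate approximation goes back to Fisher and Tippett (1928), and the effect of the measurement scale is well understood. Teugels and Vanroelen (2004) and Wadsworth *et al.* (2010) find Box–Cox transformations that accelerate convergence. There is no intrinsic obstruction in that setting, since any one continuous distribution can be transformed to be exactly max-stable. In (1.1), a single transformation must serve a whole family of distributions.

The closest general treatment of this difficulty is by Efron (1982), who diagnoses whether a one-parameter family can be normalised without first finding the transformation. Our use of P–P plots is in the same spirit. What we add is an asymptotic equivalence between such a diagnostic and the smallest attainable error, together with sharp constants. Removing skewness by transformation, as we do for the upper bound in Theorem 4.1, is a classical device (Wilson and Hilferty, 1931; Anscombe, 1964).

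For conditional extremes, Heffernan and Resnick (2007, §7) ask which changes of coordinates preserve the existence of a limit, and Theorem 3.1(i) below is a variant of their first-order theory. Papastathopoulos and Tawn (2016), Drees and Janßen (2017) and Rohrbeck and Tawn (2022) also examine how margins affect the existence and form of limits. Rates and second-order corrections have been obtained on fixed margins by Heffernan and Tawn (2004), Fougères and Soulier (2010), Papastathopoulos and Tawn (2016) and Lugrin *et al.* (2019, 2021). We know of no earlier optimisation of the rate over margins, and of no lower bound valid for all margins.

## 3 Margin-free conditional extremes

Let $(X,Y)$ have standard Laplace margins, so that $\log n=x+\log2$. We suppose that $F_x(y)=\Pr(Y\le y\mid X=x)$ is continuous and strictly increasing in $y$.

A *margin* is a continuous, strictly increasing function $G:\mathbb R\to\mathbb R$. A *representation* consists of a margin $G$, functions $a$ and $b>0$, and a non-degenerate distribution $H$ on $\mathbb R$, such that the law of $\{G(Y)-a(x)\}/b(x)$ given $X=x$ converges weakly to $H$. Transforming $X$ merely relabels the $F_x$, so we leave it alone.

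**Condition 1.** There are a margin $s$, a continuous and eventually strictly increasing function $\theta(x)\to\infty$, and a distribution function $H_0$ with a positive continuous density on $\mathbb R$, such that the law of $s(Y)-\theta(x)$ given $X=x$ converges to $H_0$.

Suppose that (1.1) holds with the usual normings and $\beta<1$. If $\alpha>0$ and $H$ has a positive continuous density on $\mathbb R$, Condition 1 holds with $s(y)=y^{1-\beta}$ for large $y$. If $\alpha=0<\beta$ and $H$ is carried by such a density on $(0,\infty)$, it holds with $s(y)=\log y$ for large $y$. Negative $\alpha$ is handled by reflecting $Y$. We do not treat $\alpha=\beta=0$, or limits with atoms.

We index levels by $x$ or by $\theta=\theta(x)$, as convenient. Write $Q_\theta=F_x^{-1}\circ H_0$, and define the error of a representation by

$$
\Delta_K(\theta)=\sup_{y\in Q_\theta([-K,K])}\left|F_x(y)-H\left\{\frac{G(y)-a(x)}{b(x)}\right\}\right|,\qquad K\ge1 .
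$$

For finite $K$ this is the error over a fixed range of conditional probabilities, a locally uniform form of the pointwise error used in earlier work. The Kolmogorov distance, with the supremum over all $y$, is denoted by $\Delta_\infty$.

We say that $r$ is the *intrinsic rate* if some representation has $\Delta_K=O(r)$ for every finite $K$, and none has $\Delta_K=o(r)$ for every finite $K$. The best rate on a given margin is defined in the same way, with $G$ fixed. All the lower bounds in Section 4 hold already for $K=3$.

Let $h_\xi(z)=(e^{\xi z}-1)/\xi$, with $h_0(z)=z$, and let $H_\xi$ be the distribution of $h_\xi(Z)$ for $Z\sim H_0$. The map

$$
T_{\theta,\tau}=Q_{\theta+\tau}^{-1}\circ Q_\theta
$$

is the P–P plot of the conditional distributions at levels $\theta$ and $\theta+\tau$, drawn on the scale of $H_0$. It is unchanged when $Y$ is replaced by $G(Y)$. Its distance from the P–P plots of the location-scale family of $H_\xi$ is measured by

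$$
D_{\xi,K}(\theta)=\sup_{|\tau|\le K}\ \inf_{c,d\in\mathbb R}\ \sup_{|z|\le K}\left|h_\xi\{T_{\theta,\tau}(z)\}-c-d\,h_\xi(z)\right| .
$$

**Theorem 3.1.** *Assume Condition 1.*

*(i) The limit of every representation is $H_\xi$ for some $\xi\in\mathbb R$, up to location and scale.*

*(ii) Every representation with limit $H_\xi$ satisfies, for each finite $K$,*
$$
D_{\xi,K}(\theta)=O\Big\{\sup_{|\tau|\le K}\Delta_{2K+1}(\theta+\tau)\Big\}.
$$

*(iii) For each $\xi$ there is a single representation with limit $H_\xi$ such that $\Delta_K(\theta)=O\{D_{\xi,K+4}(\theta)\}$ for every finite $K$.*

Suppose that $r(\theta+\tau)\asymp r(\theta)$ locally uniformly in $\tau$, as is true of all the rates below. Then an error $O(r)$ is attainable on some margin if and only if, for some $\xi$, we have $D_{\xi,K}=O(r)$ for all $K$.

The next result starts from a penultimate expansion on one margin, and determines exactly how much of its error survives on the others.

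**Theorem 3.2.** *Assume Condition 1, and suppose that some representation satisfies*

$$
\frac{G\{Q_\theta(z)\}-a(x)}{b(x)}=h_\xi\big[z+A(\theta)\{\psi(z)+o(1)\}\big] \tag{3.1}
$$

*locally uniformly in $z$. Here $\psi$ and $A>0$ are continuous, $A\to0$, and $A(\theta+\tau)/A(\theta)\to e^{\zeta\tau}$ locally uniformly in $\tau$. Let $\mathcal W_{\xi,\zeta}$ be the three-dimensional space of functions $w$ for which $w''(z)+\xi w'(z)$ is a constant multiple of $e^{\zeta z}$. Then, for each finite $K$,*

$$
\min\ \limsup_{\theta\to\infty}\frac{\Delta_K(\theta)}{A(\theta)}
=\min_{w\in\mathcal W_{\xi,\zeta}}\ \sup_{|z|\le K}H_0'(z)\,|\psi(z)+w(z)|,
$$

*where the first minimum is over all representations with limit $H_\xi$.*

Two dimensions of $\mathcal W_{\xi,\zeta}$ correspond to penultimate changes of $a$ and $b$. The third comes from the margin, and corresponds to the second-order limit function of de Haan and Stadtmüller (1996). The competing margins are not assumed to satisfy any second-order condition.

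If $s\{Q_\theta(z)\}-\theta=z+A(\theta)\{\psi(z)+o(1)\}$, then (3.1) holds for every $\xi$ with the same $A$ and $\psi$. To see this, take $G=h_\xi\circ s$, $a=h_\xi(\theta)$ and $b=e^{\xi\theta}$. In this case the leading error can be removed if and only if $\psi\in\mathcal W_{\xi,\zeta}$ for some $\xi$.

## 4 Examples

Let $\tilde X$ and $\tilde Y$ be the increasing transforms of $X$ and $Y$ to the unit exponential scale. Thus $\tilde y=y+\log 2$ for $y>0$, and $\tilde x=\log n$. The *Box–Cox margin* with parameter $\lambda$ is $G(y)=h_\lambda(\log\tilde y)=(\tilde y^\lambda-1)/\lambda$. We write $\Phi$ and $\varphi$ for the standard normal distribution and density functions.

### 4.1 Gaussian and other distributions with a smooth gauge

Suppose that $(X,Y)$ has a positive density $f$, and put $g_x(t)=-x^{-1}\log f(x,xt)$. Convergence in $C^\infty$ means locally uniform convergence of a function of $t$ and all its derivatives.

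**Condition 2.** For $t$ in an open interval containing some $\alpha>0$, the function $g_x(t)$ is smooth in $(x,t)$ for large $x$, and $g_x\to g$ and $x\,\partial g_x/\partial x\to0$ in $C^\infty$. Moreover $g'(\alpha)=0<g''(\alpha)$, and $\Pr(|Y/x-\alpha|>\varepsilon\mid X=x)=O(x^{-M})$ for all $\varepsilon,M>0$.

The function $xg(y/x)$ is the gauge function, whose relation to conditional limits is studied by Nolde and Wadsworth (2022). The conditional density of $Y/x$ is $2x\exp[x\{1-g_x(t)\}]$, so $g(\alpha)=1$. Near $\alpha$, define smooth functions $R$ and $\Lambda$ by

$$
R(t)=\operatorname{sign}(t-\alpha)\,[2\{g(t)-1\}]^{1/2},\qquad \Lambda\{R(t)\}=tR'(t).
$$

With $g_j=g^{(j)}(\alpha)$, we have $\Lambda(0)=\alpha g_2^{1/2}$, and we set

$$
\lambda=\Lambda'(0)=1+\frac{\alpha g_3}{3g_2},\qquad
\kappa=\frac{\Lambda''(0)}{\Lambda(0)}=\frac{g_4}{4g_2^2}+\frac{g_3}{3\alpha g_2^2}-\frac{7g_3^2}{36g_2^3}.
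$$

In the table, "generic" means that $\lambda\ne1$ and $\kappa\ne0$.

**Theorem 4.1.** *Condition 2 implies Condition 1 with $H_0=\Phi$, and the following hold.*

*(i) If $\lambda\neq1$, the best rate on the Laplace margin is $(\log n)^{-1/2}$.*

*(ii) Over all representations with a normal limit,*

$$
\min\ \limsup_{n\to\infty}\ (\log n)\,\Delta_\infty=\frac{C_*|\kappa|}{6},\qquad C_*=\min_c\max_z\varphi(z)|z^3-cz|\approx0.256 .
$$

*If $\lambda\ne1/2$, this is also the minimum over all representations. If $g_x-g=o(x^{-1/2})$ in $C^3$ near $\alpha$, it is attained on the Box–Cox margin with parameter $\lambda$.*

*(iii) If $\Lambda^{(k)}(0)\ne0$ for some $k\ge2$, no representation has $\Delta_3=o\{(\log n)^{-k/2}\}$. In particular, if $\kappa\ne0$ the intrinsic rate is $(\log n)^{-1}$.*

For the Gaussian copula $\Lambda$ is affine, so every obstruction in (iii) vanishes. When both conditioning directions are considered, this property identifies its gauge.

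**Theorem 4.2.** *Let $g$ be real analytic on $(0,\infty)$. Suppose that $(X,Y)$ satisfies Condition 2 with limit $g(t)$, and that $(Y,X)$ satisfies it with the corresponding limit $tg(1/t)$. If, for every $M$, each of the two pairs has a representation with $\Delta_3=O\{(\log n)^{-M}\}$, then*

$$
xg(y/x)=\frac{x+y-2\rho(xy)^{1/2}}{1-\rho^2}\quad\text{for some }\rho\in(0,1).
$$

No symmetry between $X$ and $Y$ is assumed here. The constants can be computed for a family of elliptical copulas in which the Gaussian is the case $\nu=2$.

**Theorem 4.3.** *Let $(X,Y)$ have the copula of the density proportional to*
$$
\exp\left[-\left\{\frac{v^2-2\rho vw+w^2}{1-\rho^2}\right\}^{\nu/2}\right],\qquad \nu>0,\quad 0<\rho<1 .
$$
*Then Condition 2 holds with $\alpha=\rho^\nu$, $\lambda=1/\nu$ and $\kappa=3(\nu-2)/(4\nu)$. The minimum of $\limsup(\log n)\Delta_\infty$ over all representations is $C_*|\nu-2|/(8\nu)$, whatever the value of $\rho$. It is attained on the Box–Cox margin with parameter $1/\nu$.*

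### 4.2 Inverted logistic distribution

Here $\Pr(\tilde X>x,\tilde Y>y)=\exp\{-(x^{1/\gamma}+y^{1/\gamma})^\gamma\}$ for $x,y>0$, with $0<\gamma<1$.

**Theorem 4.4.** *For the inverted logistic copula, the best rate on the Laplace margin is $(\log n)^{-1}$ and the intrinsic rate is $(\log n)^{-2}$. The representation*

$$
G(y)=-\tilde y^{-1/\gamma},\qquad a(x)=\frac{1-\gamma}{2}\,\tilde x^{-1/\gamma},\qquad b(x)=(\gamma\tilde x+1-\gamma)\,\tilde x^{-1/\gamma},
$$

*with $H(z)=1-e^{1/z}$ for $z<0$, has $\Delta_\infty=O\{(\log n)^{-2}\}$. Every representation with $\Delta_3=o(1/\log n)$ has a limit of this type and a margin that is bounded above.*

The bounds of Lugrin *et al.* (2019) for this copula are at best $O\{(\log n)^{\gamma-2}\}$, and use a residual distribution that varies with $x$. Theorem 4.4 gives a smaller error with a fixed residual distribution.

### 4.3 Inverted Hüsler–Reiss distribution

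For a parameter $c>0$, let
$$
-\log\Pr(\tilde X>x,\tilde Y>y)=x\,\Phi\left(\frac c2+\frac1c\log\frac xy\right)+y\,\Phi\left(\frac c2+\frac1c\log\frac yx\right).
$$
Papastathopoulos and Tawn (2016) show that this copula requires normings outside the usual family. They report an error of order $\log\log\log n/(\log\log n)^{1/2}$.

**Theorem 4.5.** *For the inverted Hüsler–Reiss copula, the best rate is $(\log\log n)^{-1/2}$ on the Laplace margin and $(\log\log n)^{-1}$ among Box–Cox margins. The intrinsic rate is $(\log\log n)^{-2}$.*

### 4.4 Logistic distribution

The logistic copula is $\exp[-\{(-\log u)^{1/\gamma}+(-\log v)^{1/\gamma}\}^\gamma]$, with $0<\gamma<1$. It is asymptotically dependent.

**Theorem 4.6.** *For the logistic copula, the intrinsic rate is $n^{-1}$, and it is attained on the Laplace margin.*

## 5 Model form

The examples suggest adding one parameter to the margin of the response, giving

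$$
\frac{\tilde Y^\lambda-1}{\lambda}=a(X)+b(X)Z,\qquad X>u, \tag{5.1}
$$

with $Z$ independent of $X$. This form attains the intrinsic rate with $\lambda=1/\nu$ for the non-Gaussian copulas of Theorem 4.3, with $\lambda=-1/\gamma$ for the inverted logistic copula, and with $\lambda=1$ for the logistic copula. The excess $X-u$ remains exponential, and the law of $Z$ can still be estimated from pooled residuals. The gain requires $a$ and $b$ to be accurate to the new order, so (5.1) should be used together with penultimate normings. Theorem 4.5 shows that a single power is not always optimal.

Our results concern approximation error. They do not address the variance added by estimating $\lambda$, which will decide how useful (5.1) is in small samples.

## A Appendix

### A.1 Proof of Theorem 3.1

Put $q_\theta=s\circ Q_\theta$. Condition 1 gives $q_\theta(z)-\theta\to z$ locally uniformly. Hence $T_{\theta,\tau}(z)\to z-\tau$ locally uniformly in $(\tau,z)$. Since

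$$
h_\xi(z+\tau)=h_\xi(\tau)+e^{\xi\tau}h_\xi(z), \tag{A.1}
$$

it follows that $D_{\xi,K}\to0$. We write $a_\theta,b_\theta$ for $a(x),b(x)$.

**(i)** Let $\Gamma=G\circ s^{-1}$. By convergence of quantiles, $[\Gamma\{q_\theta(z)\}-a_\theta]/b_\theta$ tends to the finite, non-constant function $H^{\leftarrow}\circ H_0$ at its continuity points. For any $\varepsilon>0$, eventually $q_\theta(z-\varepsilon)\le\theta+z\le q_\theta(z+\varepsilon)$. So $\{\Gamma(\theta+z)-a_\theta\}/b_\theta$ has the same limit at those points.

We use the quantile form of the extremal types theorem (de Haan and Ferreira, 2006, §1.1). It states that if $U$ is non-decreasing, $b_t>0$, and $\{U(tv)-a_t\}/b_t$ converges as $t\to\infty$ to a finite non-constant function of $v>0$ at its continuity points, then the limit is $c+d\,h_\xi(\log v)$ for some $\xi$, $c$ and $d>0$. Taking $U(t)=\Gamma(\log t)$ proves (i).

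From now on we absorb $c$ and $d$ into the normings, which leaves $\Delta_K$ unchanged. By monotonicity the convergence is locally uniform. Comparing levels $\theta$ and $\theta+\tau$ by (A.1), we obtain, locally uniformly,

$$
\frac{\Gamma(\theta+z)-a_\theta}{b_\theta}\to h_\xi(z),\qquad \frac{b_{\theta+\tau}}{b_\theta}\to e^{\xi\tau},\qquad\frac{a_{\theta+\tau}-a_\theta}{b_\theta}\to h_\xi(\tau). \tag{A.2}
$$

On any compact set of $z$ we may therefore define a continuous function $e_\theta$, for large $\theta$, by
$$
[G\{Q_\theta(z)\}-a_\theta]/b_\theta=h_\xi\{z+e_\theta(z)\}.
$$
It tends to zero locally uniformly, and

$$
\Delta_K(\theta)=\sup_{|z|\le K}|H_0\{z+e_\theta(z)\}-H_0(z)|=\{1+o(1)\}\sup_{|z|\le K}H_0'(z)|e_\theta(z)| . \tag{A.3}
$$

**(ii)** Let $|\tau|,|z|\le K$ and $T=T_{\theta,\tau}(z)$. Eventually $|T|\le 2K+1$. Since $Q_{\theta+\tau}(T)=Q_\theta(z)$,

$$
h_\xi\{T+e_{\theta+\tau}(T)\}=\frac{a_\theta-a_{\theta+\tau}}{b_{\theta+\tau}}+\frac{b_\theta}{b_{\theta+\tau}}\,h_\xi\{z+e_\theta(z)\}.
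$$

The ratio $b_\theta/b_{\theta+\tau}$ is uniformly bounded by (A.2). By (A.3), deleting the two $e$ terms introduces an error $O\{\Delta_{2K+1}(\theta+\tau)+\Delta_K(\theta)\}$. This proves (ii).

**(iii)** We build the margin by joining together conditional distribution functions. Let $N_\theta=q_\theta^{-1}$. For integers $j\ge j_0$, with $j_0$ large, put
$$
\chi_j=c_j+d_j\,h_\xi\circ N_j .
$$
Take $c_{j_0}=0$ and $d_{j_0}=1$, and determine the other constants by requiring $\chi_{j+1}$ to agree with $\chi_j$ at the points $j$ and $j+1$. Then $d_j>0$ and $d_{j+1}/d_j\to-h_\xi(1)/h_\xi(-1)=e^\xi$.

Let $\Gamma=\chi_j$ on $[j,j+1]$, and $\Gamma=\chi_{j_0}$ below $j_0$. This function is continuous and strictly increasing, so $G=\Gamma\circ s$ is a margin. Set
$$
a_\theta=G\{Q_\theta(0)\},\qquad b_\theta=[G\{Q_\theta(1)\}-a_\theta]/h_\xi(1).
$$

Fix $K$, and let $i=\lfloor\theta\rfloor$ and $D=D_{\xi,K+4}(\theta)$. For the boundedly many integers $j$ with $|j-\theta|\le K+2$, we have $d_j\asymp d_i$ and $N_j\circ q_\theta=T_{\theta,j-\theta}$. Hence there are affine functions $L_j$, with slopes of exact order $d_i$, such that
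$$
\chi_j\{q_\theta(z)\}=L_j\{h_\xi(z)\}+O(d_iD),\qquad |z|\le K+4 .
$$

Consider two consecutive such integers $j$ and $j+1$. The points $N_\theta(j)$ and $N_\theta(j+1)$ lie in $[-K-4,K+4]$ and are $1+o(1)$ apart. At both of them, $L_j\circ h_\xi$ and $L_{j+1}\circ h_\xi$ differ by $O(d_iD)$. Both coefficients of $L_{j+1}-L_j$ are therefore $O(d_iD)$, and the same holds for $L_j-L_i$.

For $|z|\le K$, the point $q_\theta(z)$ lies in one of the intervals $[j,j+1]$ under consideration. Thus $G\{Q_\theta(z)\}=L_i\{h_\xi(z)\}+O(d_iD)$. Normalising by $a_\theta$ and $b_\theta\asymp d_i$ gives $h_\xi(z)+O(D)$. So we have a representation with limit $H_\xi$, and (A.3) completes the proof. ∎

We shall apply (ii) through the following lemma.

**Lemma A.1.** *Suppose that, uniformly for $|z|\le1$,*
$$
T_{\theta,1}(z)=z+\sum_{j=0}^kp_j(\theta)z^j+o\{|p_k(\theta)|\},
$$
*where $p_0\to-1$, $p_j\to0$ for $j\ge1$, and $p_k\neq0$. Then $\liminf D_{\xi,1}/|p_k|>0$ for every $\xi$ if $k\ge2$, and for every $\xi\ne0$ if $k=1$.*

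*Proof.* For $\xi=0$ and $k\ge2$, note that $z^k$ is at positive distance from the polynomials of lower degree. For $\xi\ne0$, put $\sigma=\max_{1\le j\le k}|p_j|$. Then
$$
h_\xi\{T_{\theta,1}(z)\}=h_\xi(z+p_0)+e^{\xi(z+p_0)}\sum_{j=1}^kp_jz^j+o(\sigma).
$$
The functions $1,e^{\xi z},ze^{\xi z},\dots,z^ke^{\xi z}$ are linearly independent. So the distance of this expression from the span of the first two is at least a positive multiple of $\sigma$, and $\sigma\ge|p_k|$. ∎

### A.2 Proof of Theorem 3.2

**Upper bound.** Every $w\in\mathcal W_{\xi,\zeta}$ can be written as
$$
e^{\xi z}w(z)=c_0+c_1h_\xi(z)+c_2\int_0^zh_\zeta\,dh_\xi .
$$
Fix a large $\theta_0$. Define a margin $\hat G$ to equal $G$ where $s(y)\le\theta_0$, and elsewhere by
$$
d\hat G(y)=\exp\Big\{c_2\int_{\theta_0}^{s(y)}A(t)\,dt\Big\}\,dG(y).
$$

At the point $y$ where $G(y)=a_\theta+b_\theta h_\xi(z)$, (A.2) gives $s(y)=\theta+z+o(1)$. The exponential factor there is $C_\theta[1+c_2A(\theta)\{h_\zeta(z)+o(1)\}]$, with $C_\theta$ not depending on $z$. After integration, a suitable affine normalisation of $\hat G(y)$ equals $h_\xi(z)+c_2A\int_0^zh_\zeta\,dh_\xi+o(A)$. A further change of normings adds $A\{c_0+c_1h_\xi(z)\}+o(A)$. The result is $h_\xi\{z+Aw(z)+o(A)\}$.

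The new representation therefore satisfies (3.1) with $\psi+w$ in place of $\psi$, and (A.3) gives the upper bound.

**Lower bound.** Let $(\hat G,\hat a,\hat b,H_\xi)$ be any representation for which $d_0=\limsup\Delta_K/A$ is finite. Let $e_\theta$ and $\hat e_\theta$ be the functions in (A.3) for the representation (3.1) and for this one. For $v\in I=(h_\xi(-K),h_\xi(K))$ and in a neighbourhood of its closure, put

$$
u_\theta(v)=\frac1{A(\theta)}\left[\frac{\hat G\{G^{-1}(a_\theta+b_\theta v)\}-\hat a_\theta}{\hat b_\theta}-v\right].
$$

At $v=h_\xi\{z+e_\theta(z)\}$ this equals $e^{\xi z}\{\hat e_\theta(z)/A(\theta)-\psi(z)\}+o(1)$, uniformly for $|z|\le K$. The map $z\mapsto z+e_\theta(z)$ is continuous and tends uniformly to the identity, and $\psi$ and $H_0'$ are continuous. Hence

$$
H_0'(z)\left|\psi(z)+e^{-\xi z}u_\theta\{h_\xi(z)\}\right|\le d_0+o(1) \tag{A.4}
$$

locally uniformly on $(-K,K)$. Also, directly from the definition,

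$$
u_{\theta+\tau}(v)=\frac{A(\theta)\hat b_\theta}{A(\theta+\tau)\hat b_{\theta+\tau}}\;u_\theta\left(\frac{a_{\theta+\tau}-a_\theta+b_{\theta+\tau}v}{b_\theta}\right)+\text{an affine function of }v . \tag{A.5}
$$

The functions $u_\theta$ need not converge, so we average them. Let $\operatorname{Lim}$ be a Banach limit, that is, a positive, translation-invariant linear functional on the eventually bounded functions of $\theta$ that extends the ordinary limit. By (A.4) there is a locally bounded function $u$ on $I$ such that
$$
\int u\,\phi=\operatorname{Lim}\int u_\theta\,\phi,\qquad \phi\in C_c(I).
$$
By positivity, $u$ satisfies (A.4) almost everywhere, with right-hand side $d_0$.

Take $\phi\in C_c^\infty(I)$ and $\tau$ sufficiently small. Integrating (A.5) against $\phi''$ removes the affine term. After the affine change of variable on the right, the test functions converge uniformly, by (A.2), and their supports stay in a compact subset of $I$. Applying $\operatorname{Lim}$ gives
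$$
\int u(v)\phi''(v)\,dv=e^{-(\zeta+\xi)\tau}\int u\{h_\xi(\tau)+e^{\xi\tau}v\}\,\phi''(v)\,dv .
$$

By (A.1), this says that the distribution $e^{(\xi-\zeta)z}u''\{h_\xi(z)\}$ on $(-K,K)$ is invariant under small translations. It is therefore a constant $c$. The function $w(z)=e^{-\xi z}u\{h_\xi(z)\}$ satisfies
$$
w''+\xi w'=e^{\xi z}u''\{h_\xi(z)\}=ce^{\zeta z},
$$
so it agrees almost everywhere with a member of $\mathcal W_{\xi,\zeta}$. That member has $H_0'|\psi+w|\le d_0$ on $[-K,K]$. ∎

### A.3 Proof of Theorem 4.1

**Normal scores.** We iterate the adjusted signed-root construction (cf. Barndorff-Nielsen, 1986). Fix a small compact interval $I$ about $\alpha$ on which $g''>0$. For a function $u$ close to $g$, with minimiser $t_u$ in $I$, let

$$
\mathcal R[u](t)=(t-t_u)\Big[2\int_0^1(1-v)\,u''\{t_u+v(t-t_u)\}\,dv\Big]^{1/2},
$$

so that $\mathcal R[u]^2/2=u-u(t_u)$. For every $k$, this formula shows that $\mathcal R$ is Lipschitz from a $C^{k+3}(I)$ neighbourhood of $g$ into $C^k(I)$. Define
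$$
S_x^{[0]}=R_x=\mathcal R[g_x],\qquad S_x^{[j+1]}=\mathcal R\big[g_x+x^{-1}\log (S_x^{[j]})'\big].
$$
By induction, $S_x^{[j+1]}-S_x^{[j]}=O(x^{-j-1})$ in $C^\infty(I)$.

Fix an integer $M\ge2$, as large as needed below, and put $S_x=S_x^{[M]}$. Condition 2 gives $g_{x'}-g_x=o(|x'-x|/x)$ for $1/2\le x'/x\le2$, and the Lipschitz property carries this estimate through the recursion. Thus, in $C^\infty(I)$,

$$
S_x=R_x+O(x^{-1})\to R,\qquad S_{x'}-S_x=o(|x'-x|/x). \tag{A.6}
$$

By construction,
$$
\frac{d}{dt}\Phi\{x^{1/2}S_x(t)\}=C_x\,e^{-xg_x(t)}\,\frac{(S_x^{[M]})'(t)}{(S_x^{[M-1]})'(t)}=C_x\,e^{-xg_x(t)}\{1+O(x^{-M})\}.
$$
The left-hand side has mass $1-O(x^{-M})$ on $I$. So does the conditional density of $Y/x$, which is proportional to $e^{-xg_x}$. It follows that

$$
\sup_{t\in I}\big|F_x(xt)-\Phi\{x^{1/2}S_x(t)\}\big|=O(x^{-M}). \tag{A.7}
$$

Let $t_x$ minimise $g_x$ on $I$, and put $m(x)=xt_x$. Since $t_{x'}-t_x=o(|x'-x|/x)$, we have $m(x')-m(x)\sim\alpha(x'-x)$. By (A.6) and (A.7), locally uniformly in $z$,
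$$
F_x^{-1}\{\Phi(z)\}=xS_x^{-1}\big[x^{-1/2}\{z+O(x^{-M})\}\big]=m(x)+x^{1/2}\{z+o(1)\}/R'(\alpha).
$$
So Condition 1 holds with $H_0=\Phi$, $s(y)=2\Lambda(0)(y/\alpha)^{1/2}$ for large $y$, and $\theta=s\circ m$.

**Proof of (iii).** Let $x'=x(1+\delta)$ satisfy $\theta(x')=\theta(x)+1$. Then $\delta\sim x^{-1/2}/\Lambda(0)$. By (A.7),
$$
T_{\theta,1}(z)=x^{1/2}U(x^{-1/2}z)+O(x^{-M}),\qquad U(r)=(1+\delta)^{1/2}S_{x'}\left\{\frac{S_x^{-1}(r)}{1+\delta}\right\}.
$$
By (A.6), $U(r)=r+\delta\{r/2-\Lambda(r)+o(1)\}$ in $C^\infty$ near zero. Take $M>k$ and expand to order $k$. The remainder in $T_{\theta,1}$ is $O\{x^{-(k+1)/2}\}$, and the coefficients in the notation of Lemma A.1 are
$$
p_1=\frac{1/2-\lambda+o(1)}{\Lambda(0)}\,x^{-1/2},\qquad p_j=-\frac{\Lambda^{(j)}(0)+o(1)}{j!\,\Lambda(0)}\,x^{-j/2},\quad j\ge2 .
$$

Lemma A.1 and Theorem 3.1(ii) give the lower bound in (iii). The last sentence of (iii) then follows from (ii). With $k=1$, the same argument shows that if $\lambda\ne1/2$, no representation with a non-normal limit has $\Delta_3=o(x^{-1/2})$. Such representations cannot affect the minimum in (ii).

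**Proof of (i).** For a margin $G$ that is $C^2$ with $G'>0$ at large $y$, put $P(y)=yG''(y)/G'(y)$ and $\Gamma_x(r)=G\{xS_x^{-1}(r)\}$. With $t=S_x^{-1}(r)$,

$$
\frac{\Gamma_x''(r)}{\Gamma_x'(r)}=\frac{P(xt)-tS_x''(t)/S_x'(t)}{tS_x'(t)} . \tag{A.8}
$$

Note that $tR''/R'=\Lambda'(R)-1$. On the Laplace margin $P=0$, so up to an affine transformation $Q_\theta(z)$ equals
$$
z+\frac{1-\lambda}{2\Lambda(0)}\,x^{-1/2}z^2+o(x^{-1/2}).
$$
This gives the upper bound. Any other admissible norming applies an affine map whose slope tends to one. It leaves the second difference at $z=-1,0,1$ unchanged to leading order, which gives the lower bound.

**Proof of (ii).** Put
$$
\lambda_x=1+\frac{t_xg_x'''(t_x)}{3g_x''(t_x)}=1+\frac{t_xR_x''(t_x)}{R_x'(t_x)},
$$
and define a margin, for large $y$, by the differential equation $P\{m(x)\}=\lambda_x-1$. Since $\lambda_{x'}-\lambda_x=o(|x'-x|/x)$, it satisfies

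$$
P(xt)=\lambda_x-1+o(x^{-1/2}+|t-t_x|) \tag{A.9}
$$

uniformly for $t$ near $\alpha$. If $g_x-g=o(x^{-1/2})$ in $C^3$, then $\lambda_x-\lambda=o(x^{-1/2})$. In that case the Box–Cox margin, for which $P(y)=\lambda-1+O(1/y)$, also satisfies (A.9).

For either margin, (A.6), (A.8) and (A.9) give
$$
\Gamma_x''(r)/\Gamma_x'(r)=-\kappa r+o(x^{-1/2}+|r|),
$$
uniformly for $|r|\le x^{-1/2}\log x$. Integrating twice, we find that, uniformly for $|z|\le\log x$,

$$
\frac{\Gamma_x(x^{-1/2}z)-\Gamma_x(0)}{x^{-1/2}\Gamma_x'(0)}=z-\frac{\kappa z^3}{6x}+o\left(\frac{1+|z|^3}{x}\right). \tag{A.10}
$$

Multiplying by $1+\kappa c/(6x)$ replaces $z^3$ by $z^3-cz$. By (A.7), the error in the conditional distribution function at $y=xS_x^{-1}(x^{-1/2}z)$ is then
$$
\frac{|\kappa|}{6x}\,\varphi(z)|z^3-cz|+o(x^{-1}),
$$
uniformly for $|z|\le\log x$. Beyond this range, the true and approximating tail probabilities are both $o(1/x)$, by monotonicity. Optimising over $c$ gives $x\Delta_\infty\to C_*|\kappa|/6$.

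For the lower bound, (A.10) gives (3.1) with $\xi=\zeta=0$, $A=1/x$ and $\psi=-\kappa z^3/6$. The space $\mathcal W_{0,0}$ consists of the quadratics. Since $\varphi$ is even and $\psi$ is odd, discarding the even part of $w$ does not increase the supremum in Theorem 3.2. Every representation with a normal limit therefore has
$$
\limsup x\Delta_\infty\ge\frac{|\kappa|}{6}\min_c\max_{|z|\le K}\varphi(z)|z^3-cz| .
$$
The minimising values of $c$ are bounded in $K$, so the right-hand side tends to $C_*|\kappa|/6$ as $K\to\infty$. ∎

### A.4 Proof of Theorem 4.2

By Theorem 4.1(iii), $\Lambda^{(k)}(0)=0$ for every $k\ge2$. As $\Lambda$ is analytic, $tR'=\Lambda(0)+\lambda R$, so $R(t)=\Lambda(0)h_\lambda\{\log(t/\alpha)\}$ near $\alpha$. The same applies to $(Y,X)$, with parameters $\alpha'$ and $\mu$, say. By analytic continuation,

$$
g(t)=1+c\,[h_\lambda\{\log(t/\alpha)\}]^2=t+c't\,[h_\mu\{-\log(\alpha't)\}]^2,\qquad t>0,
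$$

with $c,c'>0$.

The functions $t^p(\log t)^j$ are linearly independent. If $\lambda=0$, the first expression contains $(\log t)^2$, which the second cannot. If $\mu=0$, the second contains $t(\log t)^2$, which the first cannot. So $\lambda\mu\ne0$, and each expression is a sum of three distinct powers of $t$ with nonzero coefficients. Hence
$$
\{0,\lambda,2\lambda\}=\{1,1-\mu,1-2\mu\}.
$$
These are arithmetic progressions, and matching their endpoints gives $\lambda=\mu=1/2$.

We may now write $g(t)=1+c_1(t^{1/2}-\rho)^2=t+c_2(1-\rho't^{1/2})^2$, with all four constants positive. Comparing coefficients,
$$
1+c_1\rho^2=c_2,\qquad c_1\rho=c_2\rho',\qquad c_1=1+c_2\rho'^2 .
$$
Thus $c_1(c_2-1)=c_1^2\rho^2=c_2^2\rho'^2=c_2(c_1-1)$. It follows that $c_1=c_2=1/(1-\rho^2)$ and $\rho<1$, which gives the stated gauge. ∎

### A.5 Proof of Theorem 4.3

Let $(V,W)$ have the stated density. Then $(V,(W-\rho V)/(1-\rho^2)^{1/2})$ is spherically symmetric. With $u=v^\nu$, polar coordinates give

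$$
\Pr(V>v)=Cu^{2/\nu}e^{-u}\int_0^\infty e^{-ut}\Psi(t)\,dt,\qquad \Psi(t)=(1+t)^{2/\nu-1}\arccos\{(1+t)^{-1/\nu}\}.
$$

The function $\Psi$ grows at most polynomially and is asymptotic to a multiple of $t^{1/2}$ at zero. Hence $\int_0^\infty t^je^{-ut}\Psi(t)\,dt\asymp u^{-j-3/2}$ for every $j\ge0$. The value on the Laplace scale is therefore $x=u+O(\log u)$, and the remainder estimate is preserved by every power of $u\,d/du$. Inverting gives $v(x)=x^{1/\nu}\{1+O(x^{-1}\log x)\}$, with the remainder estimate preserved by every power of $x\,d/dx$.

Substitute this in $f(x,y)=f_{V,W}\{v(x),v(y)\}v'(x)v'(y)$. We find that $g_x-g$ and $x\,\partial g_x/\partial x$ are $O(x^{-1}\log x)$ in $C^\infty(0,\infty)$, where
$$
g(t)=(1+\omega^2)^{\nu/2},\qquad \omega=(t^{1/\nu}-\rho)/(1-\rho^2)^{1/2}.
$$
Given $V=v$, the variable $(W/v-\rho)/(1-\rho^2)^{1/2}$ has density proportional to $\exp\{-u(1+\omega^2)^{\nu/2}\}$. This concentrates at zero exponentially fast in $u$, so Condition 2 holds with $\alpha=\rho^\nu$.

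Put $\omega_0=\rho/(1-\rho^2)^{1/2}$, so that $t\,d/dt=\nu^{-1}(\omega+\omega_0)\,d/d\omega$. Then
$$
R=\nu^{1/2}\left\{\omega+\frac{\nu-2}{8}\omega^3+O(\omega^5)\right\},\qquad
tR'=\nu^{-1/2}(\omega+\omega_0)\left\{1+\frac{3(\nu-2)}8\omega^2+O(\omega^4)\right\}.
$$
These give $\lambda=1/\nu$ and $\kappa=3(\nu-2)/(4\nu)$. Now apply Theorem 4.1(ii), noting that $\lambda=1/2$ only when $\nu=2$, in which case the minimum is zero. ∎

### A.6 Proof of Theorem 4.4

Put $p=1/\gamma$, $w=(\tilde y/\tilde x)^p$ and $u=\gamma\log(1+w)$. Differentiating the joint survival function gives
$$
E:=-\log\{1-F_x(y)\}=\tilde x(e^u-1)+(p-1)u .
$$
Let $m=\tilde x+p-1$ and $c=\tilde x/m$. Then $E/m=u+cu^2/2+cu^3/6+O(u^4)$ and $w=e^{pu}-1$, so
$$
\frac mE=\frac1u-\frac c2+\left(\frac{c^2}4-\frac c6\right)u+O(u^2),\qquad \frac pw=\frac1u-\frac p2+\frac{p^2u}{12}+O(u^2).
$$
Subtracting, and using $c=1-(p-1)/m$, we obtain, uniformly for $0<E\le m^{1/2}$,

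$$
\frac p{mw}+\frac{p-1}{2m}=\frac1E-\frac{p-1}{2m^2}+\frac{(p^2-1)E}{12m^2}+O\left(\frac{E+E^2}{m^3}\right). \tag{A.11}
$$

**First order.** Take $H_0(z)=1-\exp(-e^z)$, so that $E=e^z$ at $y=Q_\theta(z)$. Take also $s=p\log\tilde y$ and $\theta=(p-1)\log\tilde x+\log p$. Then $s-\theta=\log(\tilde xw/p)$, and (A.11) gives
$$
s\{Q_\theta(z)\}-\theta=z+\tilde x^{-1}\psi_1(z)+O(x^{-2}),\qquad\psi_1(z)=(p-1)(e^z/2-1).
$$
So Condition 1 holds, and Theorem 3.2 applies for every $\xi$, with $A=1/\tilde x$ and $\zeta=-1/(p-1)$. The Laplace margin is an affine function of $h_\gamma\circ s$ for $y>0$. It therefore has $\xi=\gamma$ and attains the error $O(1/x)$.

Now $\psi_1''+\xi\psi_1'=(p-1)(1+\xi)e^z/2$, which is a multiple of $e^{\zeta z}$ only if $\xi=-1$. Thus $\Delta_3=o(1/x)$ forces $\xi=-1$. In that case (A.2) shows that the ratio of successive increments $\Gamma(j+1)-\Gamma(j)$ tends to $e^{-1}$. They are summable, so $G$ is bounded above.

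**Second order.** For the representation in the theorem, $\{G(y)-a(x)\}/b(x)$ is minus the left-hand side of (A.11). Write it as $-1/\hat E$. Then
$$
\frac{\hat E}{E}=1+\frac1{m^2}\left\{\frac{(p-1)E}2-\frac{(p^2-1)E^2}{12}\right\}+O\left(\frac{E^2+E^3}{m^3}\right).
$$
For $E\le m^{1/2}$, the error is $|e^{-\hat E}-e^{-E}|=O\{(E^2+E^3)e^{-E}/m^2\}$. For larger $E$, both survival probabilities are $O\{\exp(-m^{1/2})\}$, by monotonicity. Hence $\Delta_\infty=O(x^{-2})$.

Since $1-1/\hat E=h_{-1}(\log\hat E)$, a shift of this representation satisfies (3.1) with $\xi=-1$, $A=\tilde x^{-2}$, $\zeta=-2/(p-1)$ and
$$
\psi_2(z)=(p-1)e^z/2-(p^2-1)e^{2z}/12 .
$$
Here $\psi_2''-\psi_2'=-(p^2-1)e^{2z}/6$, which is not a multiple of $e^{\zeta z}$. Theorem 3.2 excludes $\Delta_3=o(x^{-2})$ for $\xi=-1$, and the other values of $\xi$ were excluded above. ∎

### A.7 Proof of Theorem 4.5

Put $L=\log\tilde x=\log\log n$, $v=\log(\tilde x/\tilde y)$ and $d=v/c+c/2$. Differentiating the joint survival function gives
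$$
E:=-\log\{1-F_x(y)\}=\tilde xe^{-J(v)}-\log\Phi(d),
$$
where
$$
e^{-J(v)}=e^{-v}\Phi(c-d)-\Phi(-d)=\varphi(d)\int_0^\infty(e^{ct}-1)e^{-dt-t^2/2}\,dt .
$$
As $v\to\infty$, the $i$th derivative of the integral with respect to $d$ has exact order $d^{-2-i}$. Therefore
$$
J\sim\frac{v^2}{2c^2},\qquad J'\sim\frac v{c^2},\qquad J''\to\frac1{c^2},\qquad J^{(i)}=O(v^{-i}),\quad i\ge3 .
$$
Also $-\log\Phi(d)=O(ve^{-J})$, so $\log E=L-J(v)+O(v/x)$.

Take $H_0(z)=1-\exp(-e^z)$ and $v_L=J^{-1}(L)\sim c(2L)^{1/2}$. At $y=Q_\theta(z)$,

$$
\log\tilde y=L-J^{-1}(L-z)+O(x^{-1})=L-v_L+\frac1{J'(v_L)}\left\{z+\frac{z^2}{4L}+o(L^{-1})\right\}, \tag{A.12}
$$

where $J'(v_L)\sim(2L)^{1/2}/c$. Condition 1 thus holds with $s=(2\log\tilde y)^{3/2}/(3c)$ for large $y$, and $\theta=\{2(L-v_L)\}^{3/2}/(3c)$.

On the Box–Cox margin with parameter $\lambda\ne0$, (A.12) shows that the quantile function is, up to an affine map, $z+\lambda z^2/\{2J'(v_L)\}+O(L^{-1})$. For $\lambda=0$ it is $z+z^2/(4L)+o(L^{-1})$. Taking second differences as in the proof of Theorem 4.1(i), we find best rates $L^{-1/2}$ and $L^{-1}$ respectively. The Laplace margin is equivalent to $\lambda=1$.

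For the intrinsic rate, note that a bounded step $\tau$ in $\theta$ changes $L$ by $\delta=\{1+o(1)\}\tau/J'(v_L)$. Hence $T_{\theta,\tau}=\tilde T+O(L^{1/2}/x)$ locally uniformly, where
$$
\tilde T(z)=L+\delta-J(v+\delta),\qquad v=J^{-1}(L-z).
$$
Let $l=\log J'$, so that $\tilde T'=\exp\{l(v+\delta)-l(v)\}$. We have $l'\sim v^{-1}$, $l''\sim-v^{-2}$ and $l'''=O(v^{-3})$, while $dv/dz=-1/J'(v)$ and $vJ'(v)\sim2L$. Differentiating gives, locally uniformly in $(\tau,z)$,
$$
\tilde T'\to1,\qquad \tilde T''=\frac{\tau\{1+o(1)\}}{4L^2},\qquad\tilde T'''=O(L^{-3}).
$$
So $D_{0,K}=O(L^{-2})$, and Theorem 3.1(iii) gives the upper bound. Lemma A.1 with $k=2$ and Theorem 3.1(ii) give the lower bound. ∎

### A.8 Proof of Theorem 4.6

Put $\check x=-\log\Pr(X\le x)\sim n^{-1}$, $\check y=-\log\Pr(Y\le y)$ and $w=(\check y/\check x)^{1/\gamma}$. Then
$$
F_x(y)=(1+w)^{\gamma-1}\exp[-\check x\{(1+w)^\gamma-1\}].
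$$
Take $s=-\gamma^{-1}\log\check y$ and $\theta=-\gamma^{-1}\log\check x$, so that $w=e^{\theta-s}$. Condition 1 holds with $H_0(z)=(1+e^{-z})^{\gamma-1}$. Solving $F_x(y)=H_0(z)$ gives
$$
s\{Q_\theta(z)\}-\theta=z+\check x\,\psi(z)+O(\check x^2),\qquad\psi(z)=\frac{(1+e^z)\{(1+e^{-z})^\gamma-1\}}{1-\gamma}.
$$
Since $y=\gamma s-\log2+O(\check y)$, the Laplace margin attains the error $O(n^{-1})$.

Theorem 3.2 applies for every $\xi$, with $A=\check x$ and $\zeta=-\gamma$. All members of $\mathcal W_{\xi,-\gamma}$ are entire. If $\psi$ agreed with one of them on an interval, then $(1+e^{-z})^{1+\gamma}$ would extend to an entire function. This is impossible, because $1+e^{-z}$ has a simple zero at $i\pi$ and $1+\gamma$ is not an integer. Hence no representation has $\Delta_3=o(n^{-1})$. ∎
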